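# ON A SHORT PROOF OF WEITZMAN'S OPTIMAL TECHNOLOGY THEOREMS

Claude

*Autonomous unpublished manuscript*

Weitzman (1967) showed that, in a strongly feasible linear production system without joint products or free goods, the optimal prices are the only non-negative solution of a set of extremal equations. He also showed that they can be computed by successive approximations or, starting from a productive technology, by activity iteration. This note gives a shorter, self-contained proof. A single inequality, read first at zero prices and then at arbitrary prices, yields productivity of the cheapest technology, convergence and uniqueness together. Nothing is used from linear programming beyond weak duality, and nothing from spectral theory. The theorem on activity iteration and the non-substitution theorem are proved with free goods allowed, so that all five theorems of the original paper are recovered in full.

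## 1. The Model

The setting is that of Weitzman [12], whose five theorems will be called W1 to W5. We regard W3–W5, on the extremal equations and their solution, as his main result. Theorem 1 below contains W3 and W5, Theorem 2 contains W4, and the Corollary contains W1 and W2. No result of [12] is assumed.

For vectors and matrices, $A\geqq B$ means weak inequality in every entry, and $A>B$ means strict inequality in every entry. Prices are rows, quantities are columns, and $U_i$ is the $i$th unit column.

There are $n$ commodities. Department $i$ supplies commodity $i$ and has a finite, non-empty list of activities for doing so. Its $k$th activity yields one unit, uses up the inputs $P_i^k\geqq0$, and has direct cost $c_i^k\geqq0$.¹

A "technology" $(c,P)$ selects one activity from each department; $c$ is the row of selected costs and $P$ is the matrix of selected input columns. The technology is "productive" if for each $d\geqq0$ there is an $x\geqq0$ with $(I-P)x\geqq d$.

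The system has "no free goods" if, for each technology $(c,P)$ and each $i$, there is an integer $j\geqq0$ with $(cP^j)_i>0$. In words, however a commodity is made, something must be paid for at some stage.

> ¹ In [12] the input columns are built from capital stocks and amortization rates, and only purchasing activities have direct costs. We allow arbitrary non-negative data. The formal definition of no free goods is the one given in the proof of Lemma 2 of [12].

## 2. The Primal and Dual Problems

A plan $X=(X_i^k)\geqq0$ "meets" a final demand $d\geqq0$ if

$$\sum_{i,k}X_i^k\,(U_i-P_i^k)\geqq d .$$

The primal problem is to meet $d$ at the least cost $C(X)=\sum_{i,k}c_i^kX_i^k$. The system is "strongly feasible" if some plan meets some $d>0$. A technology is "optimal" if, for every $d\geqq0$, some least-cost plan uses only its activities.

For a price vector $\pi$, let $T\pi$ be the vector of least unit costs:

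$$(T\pi)_i=\min_k\,(c_i^k+\pi P_i^k).$$

The map $T$ is continuous and order-preserving, $T0\geqq0$, and $T\pi\leqq c+\pi P$ for every technology.

The dual problem is to maximize $\pi d$ subject to $0\leqq\pi\leqq T\pi$. If exactly one vector solves it for all $d\geqq0$, that vector is called "the dual solution." When $\pi$ is dual feasible and $X$ meets $d$, we have the weak duality inequality

$$\pi d\;\leqq\;\sum_{i,k}X_i^k\,(\pi_i-\pi P_i^k)\;\leqq\;C(X).\tag{1}$$

Two textbook facts will be needed. The first is the geometric series, and its proof is in the Appendix.

**Lemma 1:** Let $(c,P)$ be a technology.

(a) If $P^t\to0$, then $(I-P)^{-1}=\sum_{t\geqq0}P^t\geqq I$, and the technology is productive.

(b) If the technology is productive, or if $\sigma P<\sigma$ for some row $\sigma\geqq0$, then $P^t\to0$.

A productive technology therefore has a "price vector" $\pi=c(I-P)^{-1}\geqq0$, the only solution of $\pi=c+\pi P$.

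**Lemma 2:** If the price vector $\pi$ of a productive technology satisfies $\pi\leqq T\pi$, then the technology is optimal and $\pi$ is the dual solution.

*Proof:* For any $d\geqq0$, running the technology at the levels $x=(I-P)^{-1}d$ meets $d$ at cost $cx=\pi d$. By (1), both this plan and $\pi$ are optimal for $d$. Any vector that is dual optimal for all demands agrees with $\pi$ in its $i$th component, as the choice $d=U_i$ shows. ∎

## 3. Solving the Extremal Equations

The extremal equations are

$$\pi=T\pi .\tag{2}$$

They say that every commodity is priced at its least unit cost.

### *1. Successive Approximations*

**Theorem 1:** Assume strong feasibility and no free goods. Then (2) has exactly one non-negative solution $\pi^*$, and $T^t\pi\to\pi^*$ for every $\pi\geqq0$. Any technology composed of activities that are cheapest at $\pi^*$ is productive and optimal, and $\pi^*$ is the dual solution.

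*Proof:* Since $0\leqq T0$ and $T$ preserves order, $0\leqq T^t0\leqq T(T^t0)$ for all $t$. Thus the vectors $T^t0$ increase and are dual feasible. They are bounded, by (1) applied to a plan that meets some $d>0$. Hence they converge to a limit $\pi^*$, and $\pi^*=T\pi^*$ by continuity.

Let $(c,P)$ be composed of activities that are cheapest at $\pi^*$, so that $\pi^*=c+\pi^*P$. Then $\pi^*\geqq\pi^*P^j\geqq cP^j$ for every $j$. As there are no free goods, $\pi^*>0$.

For any $\pi\geqq0$ we have $T\pi\leqq c+\pi P$, that is, $T\pi-\pi^*\leqq(\pi-\pi^*)P$. Since $P\geqq0$, this can be iterated, and together with $T^t0\leqq T^t\pi$ it gives

$$T^t0-\pi^*\;\leqq\;T^t\pi-\pi^*\;\leqq\;(\pi-\pi^*)P^t .\tag{3}$$

First put $\pi=0$. The right-hand inequality yields

$$0\;\leqq\;\pi^*P^t\;\leqq\;\pi^*-T^t0\;\longrightarrow\;0,\tag{4}$$

and since $\pi^*>0$, it follows that $P^t\to0$.

Now let $\pi\geqq0$ be arbitrary. Both outer members of (3) tend to zero, so $T^t\pi\to\pi^*$. In particular, any non-negative solution of (2) equals $\pi^*$. By Lemma 1(a), $(c,P)$ is productive with price vector $\pi^*$, and Lemma 2 completes the proof. ∎

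Inequality (4) has an economic reading. The vector $\pi^*P^t$ is the value of the inputs required $t$ stages back in the chain of production. It cannot exceed the part of cost that is still uncounted after $t$ rounds of pricing from zero, and that part vanishes by the definition of $\pi^*$.

The saving over earlier proofs comes from (4). The sequence $T^t0$ and the estimate (3) are Weitzman's own.² He reaches them, however, only after establishing productivity and uniqueness by other means. These are the existence of basic optimal solutions, complementary slackness, W1, W2, a separate productivity lemma with two nested matrix series, and W3. Putting $\pi=0$ in (3) makes that whole chain unnecessary.

The closest later proofs known to us are in dynamic programming, where more general models are treated. Bertsekas [1, Propositions 1–3] assumes, in our terms, that a productive technology exists and that every unproductive one has infinite cost for some commodity. To apply his result here one must first derive these two statements, which is the work done by W1 and Lemma 2 of [12].

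Li and Bertsekas [8, Propositions 1–3], following Li and Rantzer [9], begin as we do, with the increasing limit from zero and its positivity. They assume that a productive technology exists. They then obtain uniqueness and convergence from a general theorem on value iteration (see [13, Theorem 5.1]), and $P^t\to0$ from the Perron–Frobenius theorem. In the proof above, (1) replaces that assumption, and (3) replaces both theorems.

> ² See the proof of W5, where an analogous convergence result is credited to Morishima [10]. Step (4) is related to an argument familiar in optimal control, in which stability is inferred because the tail of a convergent cost series vanishes. The contribution of this note is the observation that (3) already contains that argument, and can therefore be used before anything is known about the optimum.

### *2. Activity Iteration*

Let $(c,P)$ be productive, with price vector $\pi$. In one step of activity iteration, each department $i$ in some non-empty set switches to an activity $k$ with

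$$c_i^k+\pi P_i^k<\pi_i ,\tag{5}$$

and the other departments keep their activities. The switching departments and their new activities may be chosen in any way consistent with (5). The process stops when no activity satisfies (5). Free goods are allowed.³

**Theorem 2:** Let activity iteration start from a productive technology.

(a) Every technology reached is productive.

(b) At each step no price rises, and the price of every switching department falls.

(c) If the process stops, the last technology is optimal and its price vector is the dual solution.

(d) The process stops after finitely many steps.

*Proof:* Consider a step from a productive $(c,P)$ to $(c',P')$. Let $e=(1,\dots,1)$, and for $\varepsilon>0$ put

$$\sigma=(c+\varepsilon e)(I-P)^{-1}\geqq0 .$$

If department $i$ keeps its activity, then $(\sigma-\sigma P')_i=c_i+\varepsilon>0$. If it switches, then $(\pi-\pi P')_i>0$ by (5), and so $(\sigma-\sigma P')_i>0$ for small $\varepsilon$, because $\sigma\to\pi$ as $\varepsilon\to0$. Thus $\sigma P'<\sigma$ for small $\varepsilon$, and Lemma 1 gives (a).

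The vector of savings $g=\pi-c'-\pi P'$ is positive in the switching departments and zero in the others. The new price vector $\pi'$ satisfies

$$\pi-\pi'=g(I-P')^{-1}\geqq g,$$

which is (b). Stopping means that $\pi\leqq T\pi$, so (c) follows from Lemma 2. By (b), none of the finitely many technologies can occur twice, which gives (d). ∎

**Corollary:** Under strong feasibility alone, there is a productive technology that is optimal for every $d\geqq0$, and exactly one price vector solves the dual problem for every $d\geqq0$.⁴

*Proof:* Temporarily set every direct cost equal to $1$. The resulting system is strongly feasible and has no free goods, so by Theorem 1 it has a productive technology. Productivity does not depend on costs. Restore the true costs and apply Theorem 2, starting from this technology. ∎

> ³ The procedure is a form of Howard's policy iteration [7], and the arguments for (b)–(d) are the usual ones. Raising all costs by $\varepsilon$ is a known device for shortest path problems with cycles of zero cost; see Bertsekas and Yu [2]. No novelty is claimed for allowing free goods. For policy improvement under weak hypotheses of this kind, see Eaves and Veinott [4] and, in the stochastic case, Guillot and Stauffer [6].
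>
> ⁴ The first assertion is Samuelson's non-substitution theorem [11]. For other short proofs of that theorem alone, see Gale [5] and Chander [3].

## 4. Some Extensions

Theorem 1 uses the finiteness of the activity lists only to ensure that $T$ is continuous and that its minima are attained. It therefore holds, with the same proof, when each department has a non-empty compact set of non-negative activities and a plan uses finitely many of them.

The absence of free goods is used only to show that $\lim T^t0>0$, and it may be replaced by that condition. It cannot simply be dropped from Theorem 1. Take one commodity and the two activities $(c,P)=(1,0)$ and $(0,1)$. The system is strongly feasible, but $T\pi=\min(1,\pi)$, so every $\pi$ in $[0,1]$ solves (2).

## Appendix

### Proof of Lemma 1

(a) Consider the identity

$$(I-P)(I+P+\dots+P^{t-1})=I-P^t .$$

If $P^t\to0$, the right side is invertible for large $t$, and hence so is $I-P$. Multiplying by $(I-P)^{-1}$ and letting $t\to\infty$ gives the series. The levels $x=(I-P)^{-1}d\geqq0$ then meet any $d\geqq0$.

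(b) If the technology is productive, a positive demand supplies an $x\geqq0$ with $Px<x$. Then $x>0$, and $Px\leqq\lambda x$ for some $\lambda$ with $0<\lambda<1$. Hence $0\leqq P^tx\leqq\lambda^tx\to0$, and so $P^t\to0$. If $\sigma P<\sigma$ with $\sigma\geqq0$, the same argument applies to the transpose of $P$. ∎
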